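# A Square-Root Law for Chance Alignment of Networks via Transition Couplings of Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

The NetOTC procedure of Yi, O'Connor, McGoff and Nobel aligns two networks by optimizing over transition couplings of their random walks. We ask how much agreement this optimization can produce when the cost function is pure noise. Suppose that two networks have $n$ vertices and at most $\Delta$ edges leaving each vertex, and that one of them is relabelled at random. We show that the largest possible expected agreement has order exactly $\sqrt{(\Delta+\log n)/n}$. For independent standard normal costs, the largest possible expected gain is $\sqrt{2\log(\Delta+\log n)}+O(1)$, compared with $\sqrt{2\log n}$ for ordinary optimal transport. The upper bounds hold for all strongly connected directed networks, whatever their weights and mixing times. For unweighted undirected networks of bounded degree, NetOTC recovers a factor map, up to a small error, at a noise level that does not depend on $n$. The upper bounds rest on a sparse approximate solution of the Poisson equation of an arbitrary Markov chain. The lower bounds use a network of out-degree two and size $e^{O(k)}$ on which transition couplings can imitate every permutation of $k$ vertices.

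**Keywords:** graph alignment, graph factor, Markovian coupling, optimal transport, random assignment

## 1 Introduction

Methods for aligning networks search a large family of correspondences and report the best one. Such a search finds some agreement even between unrelated networks, so its output can be interpreted only if one knows how much agreement arises by chance. For optimal transport between distributions on the vertices, chance agreement can be complete: two uniform distributions on $n$ points can be coupled along any bijection.

Yi et al. (2025) proposed a more constrained method, NetOTC, which couples the random walks on the two networks one step at a time. They proved that it has the correct alignment as a solution when one network is a factor of the other and the cost is compatible with the factor map. In their experiments it remained more accurate than ordinary transport as the cost became less reliable. This suggests that transition couplings have a limited ability to fit noise. It is not clear what the limit should be, since a transition coupling makes a separate choice at each of $n^2$ pairs of vertices and can plan arbitrarily far ahead.

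In this paper we determine the limit. Mark each pair of vertices independently with probability $\varepsilon\ge 1/n$, and choose a transition coupling after seeing the marks. We show that the expected fraction of time spent at marked pairs is at most of order
$$\sqrt{\varepsilon(\Delta+\log n)},$$
where $\Delta$ is the maximum out-degree. Some networks attain this order whenever it is below one. If the stationary distributions are within a constant factor of uniform, then $\log n$ can be replaced by $\log(1/\varepsilon)$, and the size of the networks drops out.

We draw three consequences. The first is the worst-case order of chance agreement under random relabelling. The second is the worst-case bias of the NetOTC cost under Gaussian noise, up to an additive constant. For bounded degree this bias is $\sqrt{2\log\log n}+O(1)$ standard deviations. The third is a version of the factor recovery result of Yi et al. that tolerates noise in every entry of the cost.

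### 1.1 Outline of the Paper

Section 2 discusses earlier work, and Section 3 fixes notation. The results are stated in Section 4. Section 5 compares them with two less constrained forms of transport, and Section 6 records some questions that remain. Proofs are collected in Section 7.

## 2 Related Work

**Transition couplings.** O'Connor et al. (2022) introduced the optimal transition coupling problem and solved it by policy iteration. Discounted versions, and their relation to bicausal transport and bisimulation metrics, are studied by Moulos (2020), Brugère et al. (2023) and Calo et al. (2024). Our use of a potential function to bound all couplings at once is the usual duality for these control problems. Hoàng et al. (2025) use reversible transition couplings to identify isomorphisms.

The closest work on unrelated networks is that of Xiang et al. (2026). They show that, for connected undirected networks, every reversible transition coupling has a product stationary distribution exactly when the two walks share no eigenvalue other than one. This criterion does not limit general transition couplings, and it gives no bound for a network and a relabelled copy, which have the same spectrum. Our upper bounds cover both situations. We know of no earlier analysis of NetOTC with a random cost.

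**Random assignment and chance similarity.** On complete networks with loops and equal weights, NetOTC is the assignment problem. Its behavior under random costs is well understood: see Aldous (2001), Mordant and Segers (2021) for Gaussian costs, and Ding et al. (2023) for a planted matching. Square-root laws for chance similarity are known for common subsequences over large alphabets (Kiwi et al., 2005), and a square-root upper bound is known for agreement subtrees of random trees (Bryant et al., 2003). Those results concern particular structures, whereas ours are uniform over networks.

**Limitations of Markovian couplings.** Kumar and Ramesh (2001) exhibit rapidly mixing chains for which every Markovian coupling is slow. Heicklen and Hoffman (1998) show that the filtration of the walk on $\mathbb Z$ in a random scenery is not standard, which is a statement that two randomly labelled trees of paths cannot be matched well step by step. We do not use their methods.

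**Sparse summaries.** Lemma 9 adapts the rule of Misra and Gries (1982), which keeps a vector sparse by subtracting a common amount from all its coordinates. Agarwal et al. (2013) showed that such summaries can be merged. Our threshold is a shift of the one used for resampling by Fearnhead and Clifford (2003). Each coordinate of the resulting fixed point solves an obstacle problem like that of the divisible sandpile (Levine and Peres, 2009). The removal of dense clusters scale by scale in Section 7.2 is a familiar device; see for example Gács (2001).

## 3 Transition Couplings and Vertex Alignments

### 3.1 Networks and Random Walks

A network is a finite, strongly connected, directed graph with positive edge weights. Loops are allowed. Normalizing the weights leaving each vertex gives the kernel of its random walk. Throughout, $G_1$ and $G_2$ have vertex sets $U$ and $V$, kernels $P$ and $Q$, and stationary distributions $p$ and $q$.

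We write $\Delta$ for an upper bound on the *number* of edges leaving any vertex of either network, and we set
$$\kappa=\max\Big\{|U|\max_u p(u),\ |V|\max_v q(v)\Big\}.$$
If both networks have at most $n$ vertices, then $1\le\kappa\le n$. If both are undirected and unweighted, then $\kappa\le\Delta$.

Let $\mathcal G(n,\Delta)$ be the family of networks on $[n]=\{1,\dots,n\}$ with at most $\Delta$ edges leaving each vertex. Logarithms are natural, and $C$ denotes a positive absolute constant whose value may change between occurrences.

### 3.2 Transition Couplings

Let $R$ be a kernel on $U\times V$ such that $R(\cdot\mid u,v)$ couples $P(\cdot\mid u)$ and $Q(\cdot\mid v)$ for every $(u,v)$. A stationary Markov chain with such a kernel is a *transition coupling*. Its stationary distribution $\pi$ is a *vertex alignment*. The marginals of $\pi$ are stationary for $P$ and $Q$, so they equal $p$ and $q$.

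The set $\mathcal A$ of vertex alignments is compact and contains $p\otimes q$. For a cost $c:U\times V\to\mathbb R$, the NetOTC cost is
$$\rho_c(G_1,G_2)=\min_{\pi\in\mathcal A}\langle\pi,c\rangle .$$

**Definition 1.** The *alignable mass* of $S\subseteq U\times V$ is $M(S)=\max_{\pi\in\mathcal A}\pi(S)$.

The function $M$ is monotone and subadditive. If $c$ is zero on $S$ and one elsewhere, then $\rho_c=1-M(S)$.

## 4 Chance Alignment under NetOTC

### 4.1 Random Sets of Vertex Pairs

Our basic result concerns a set of pairs chosen without regard to the networks.

**Theorem 2.**

1. *Let $0<\varepsilon\le1$, and let $S$ contain the pairs of $U\times V$ independently, each with probability at most $\varepsilon$. Then*
$$\mathbb E\,M(S)\le C\sqrt{\varepsilon\big(\Delta+\log(\kappa/\varepsilon)\big)} .$$
2. *Let $2\le\Delta\le n$ and $1/n\le\varepsilon\le1/(\Delta+\log n)$, and suppose that each inclusion probability equals $\varepsilon$. There is a network $G\in\mathcal G(n,\Delta)$ such that, for $G_1=G_2=G$,*
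$$\mathbb E\,M(S)\ge C^{-1}\sqrt{\varepsilon(\Delta+\log n)} .$$

In the range of part 2 we have $\log(\kappa/\varepsilon)\le2\log n$, so the two bounds match.

### 4.2 Networks with a Common Vertex Set

Let $U=V=[n]$, and write $\rho$ for the NetOTC cost under $c(u,v)=\mathbb I(u\ne v)$. For a permutation $\tau$, let $G_2^\tau$ be obtained from $G_2$ by renaming each vertex $\tau(u)$ as $u$. Then
$$1-\rho(G_1,G_2^\tau)=M(S_\tau),\qquad S_\tau=\{(u,\tau(u)):u\in[n]\}.$$

**Theorem 3.** *Let $2\le\Delta\le n$, and let $\tau$ be a uniformly random permutation of $[n]$. Then*
$$C^{-1}\sqrt{\frac{\Delta+\log n}{n}}\ \le\ \sup_{G_1,G_2\in\mathcal G(n,\Delta)}\mathbb E\big[1-\rho(G_1,G_2^\tau)\big]\ \le\ C\sqrt{\frac{\Delta+\log n}{n}} .$$

Thus chance agreement vanishes uniformly over $\mathcal G(n,\Delta)$ if and only if $\Delta=o(n)$. By Markov's inequality, the upper bound also gives a test of the hypothesis that the labelling is random, with a critical value depending only on $n$, $\Delta$ and the level.

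### 4.3 Noisy Costs and Factor Maps

Let $\xi(u,v)$ be independent standard normal variables, and define
$$W(G_1,G_2)=\mathbb E\max_{\pi\in\mathcal A}\langle\pi,\xi\rangle .$$
For every cost $c$ and every $\sigma>0$, we have $0\le\rho_c-\mathbb E\rho_{c+\sigma\xi}\le\sigma W$. The second inequality is an equality when $c$ is constant. Hence $\sigma W$ is the largest bias that the noise can cause.

**Theorem 4.** *For any two networks,*
$$W(G_1,G_2)\le\sqrt{2\log(\Delta+\log\kappa)}+C .$$
*Moreover, for $2\le\Delta\le n$,*
$$\Big|\sup_{G_1,G_2\in\mathcal G(n,\Delta)}W(G_1,G_2)-\sqrt{2\log(\Delta+\log n)}\Big|\le C .$$

A map $\varphi:U\to V$ is a *factor map* if
$$\sum_{u'\in\varphi^{-1}(v')}P(u'\mid u)=Q(v'\mid\varphi(u))\quad\text{for all }u\in U,\ v'\in V.$$
Yi et al. (2025) show that $\pi_\varphi(u,v)=p(u)\mathbb I(v=\varphi(u))$ is then a vertex alignment. They also show that it is optimal when every row $c(u,\cdot)$ is minimized at $\varphi(u)$. In a large network, noise of fixed size destroys this condition in most rows of a bounded cost. Approximate recovery nevertheless persists.

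**Corollary 5.** *Let $\varphi$ be a factor map, and suppose that $c(u,v)\ge c(u,\varphi(u))+\gamma$ whenever $v\ne\varphi(u)$. Let $\hat\pi$ be any optimal vertex alignment for the cost $c+\sigma\xi$. If $s\ge0$ and*
$$\gamma/\sigma\ge\sqrt{2\log(\Delta+\log\kappa)}+s,$$
*then $\mathbb E\,\hat\pi\{(u,v):v\ne\varphi(u)\}\le Ce^{-s^2/36}$.*

### 4.4 Short Lists and Flexible Selectors

The upper bounds come from a deterministic property of transition couplings. For an integer $K\ge1$, let
$$U_K=\{x\in U:p(x)\le1/K\},\qquad V_K=\{y\in V:q(y)\le1/K\}.$$

**Proposition 6.** *There are lists $A_u\subseteq U_K$, depending only on $G_1$ and $K$, and lists $B_v\subseteq V_K$, depending only on $G_2$ and $K$, each with at most $\Delta K$ elements, such that every $S\subseteq U_K\times V_K$ satisfies*
$$M(S)\le\frac4K\max_{u,v}\big|S\cap(A_u\times B_v)\big| .$$

This explains the square root. For bounded $\Delta$, a random set of density $\varepsilon$ typically has $O(\varepsilon K^2+\log n)$ points in each of the $n^2$ rectangles. The resulting bound $O(\varepsilon K+K^{-1}\log n)$ is smallest when $K$ is about $\sqrt{\varepsilon^{-1}\log n}$.

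The logarithm enters here through a union bound, but it cannot be removed. The reason is that a large sparse network can imitate a vertex of high degree.

**Definition 7.** A *$k$-selector* is a finite directed graph with an entrance and $k$ exits labelled by $[k]$, in which every vertex lies on a walk from the entrance to an exit. Exits have no outgoing edges. Every other vertex has positive transition probabilities on its outgoing edges.

The selector is *$\eta$-flexible* if the following holds for every permutation $\tau$ of $[k]$. One can couple the transition distributions at each pair of non-exit vertices so that two walks started at the entrance exit simultaneously almost surely, and the law of their pair of exits is within total variation distance $\eta$ of the law of $(I,\tau(I))$, where $I$ is uniform on $[k]$.

A star with $k$ equally likely edges is a $0$-flexible selector with $k+1$ vertices and out-degree $k$.

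**Proposition 8.** *Let $k=2^j+1$ with $j\ge0$. For every $\eta>0$ there is an $\eta$-flexible $k$-selector with out-degree at most two and at most $4^k$ vertices.*

## 5 Examples

### 5.1 Stationary Couplings

Theorem 3 fails if transition couplings are replaced by all stationary couplings. Let $n=2^\ell$, and let $G$ be the de Bruijn network, whose walk records the last $\ell$ terms of a sequence of independent fair bits. Here $\Delta=2$.

Fix any permutation $\tau$ of $\{0,1\}^\ell$. Cut the bit sequence into blocks of length $\ell$, with an independent uniform offset, and apply $\tau$ to each block. The result is another sequence of independent fair bits. The two walks $X,Y$ are jointly stationary, and $Y_0=\tau(X_0)$ with probability at least $1/\ell$.

Stationary couplings therefore give agreement at least $1/\log_2n$ for every relabelling, while NetOTC gives $O(\sqrt{\log n/n})$ on average. In particular, Theorem 3 cannot be derived from the multistep lower bounds of Yi et al., which never exceed the cost of a stationary coupling.

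### 5.2 Marginal Optimal Transport

Let $G_1=G_2$ be a connected, unweighted, 3-regular graph on $n$ vertices, and let $c=\gamma\,\mathbb I(u\ne v)$. By Corollary 5, NetOTC with cost $c+\sigma\xi$ puts expected mass at least $0.99$ on the diagonal once $\gamma/\sigma$ exceeds an absolute constant.

Now minimize the same cost over all couplings of $p$ and $q$, and let $e_*$ be the off-diagonal mass of a minimizer. Put $t=\sqrt{2\log n}$. By the greedy bound (8) below, the expected minimum is at most $\gamma-\sigma(t-C)$. On the other hand, the minimum is at least
$$-\sigma\Big[te_*+\frac1n\sum_u|\xi(u,u)|+\frac1n\sum_{u,v}(-\xi(u,v)-t)_+\Big],$$
and each of the two normalized sums has mean at most one. Hence
$$\mathbb E(1-e_*)\le\frac{\gamma/\sigma+C}{\sqrt{2\log n}}.$$
At any fixed noise level, marginal transport recovers a vanishing fraction of the correspondence.

## 6 Conclusion

In the worst case, a network with $n$ vertices and out-degree $\Delta$ gives NetOTC as much freedom to fit noise as one unrestricted choice among about $\Delta+\log n$ alternatives. This determines chance agreement up to a constant factor and Gaussian bias up to an additive constant. We have not optimized the constants.

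Two questions remain. Our extremal networks are directed and have very uneven weights, and we have not determined the exact order in Theorem 3 for unweighted undirected graphs. Also, our noise is independent across pairs of vertices. Noise in vertex features creates dependence along the rows and columns of the cost and is not covered here.

## 7 Proofs

We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$.

### 7.1 Results Concerning Short Lists

**Lemma 9.** *For each integer $K\ge1$ there are numbers $\theta(u)>0$ and vectors $f_u\in[0,\infty)^{U_K}$, indexed by $u\in U$, with the following properties. If*
$$a_u(x)=\mathbb I(x=u)+\sum_{i\in U}P(i\mid u)f_i(x),\qquad x\in U_K,$$
*then:*

1. *$f_u(x)=(a_u(x)-\theta(u))_+$ for all $u$ and $x$;*
2. *each $f_u$ has fewer than $K$ nonzero coordinates;*
3. *$\|a_u-f_u\|_1\le K\theta(u)$ for all $u$;*
4. *$\sum_up(u)\theta(u)\le2/K$.*

*Proof.* For $a\in[0,\infty)^{U_K}$ define the continuous function
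$$t(a)=\min_{J\subseteq U_K,\ |J|<K}\ \frac{\sum_{x\notin J}a(x)}{K-|J|}.$$
For $s\ge0$,
$$\sum_x(a(x)\wedge s)-Ks=\min_{J\subseteq U_K}\Big[\sum_{x\notin J}a(x)-(K-|J|)s\Big].$$
The terms with $|J|\ge K$ are nonnegative. Therefore
$$\sum_x(a(x)\wedge s)\ge Ks\quad\Longleftrightarrow\quad s\le t(a).\tag{1}$$

Since $P$ is irreducible, for each $x\in U_K$ there is a function $\phi_x$ on $U$ with $\phi_x-P\phi_x=\mathbb I_{\{x\}}-p(x)$. After adding a constant, we may assume that $\phi_x\ge0$. Consider the box of arrays $f$ satisfying $0\le f_u(x)\le\phi_x(u)$. Given such an array, form $a_u$, put
$$\theta(u)=t(a_u)+1/K,$$
and map $f$ to the array $(a_u(x)-\theta(u))_+$. This map is continuous. It preserves the box, because
$$a_u(x)-\theta(u)\le\phi_x(u)+p(x)-1/K\le\phi_x(u).$$
Brouwer's theorem gives a fixed point, which satisfies property 1.

At the fixed point, $a_u-f_u=a_u\wedge\theta(u)$. Since $\theta(u)>t(a_u)$, (1) gives $\|a_u-f_u\|_1<K\theta(u)$. This proves property 3. It also proves property 2, since each nonzero coordinate of $f_u$ contributes $\theta(u)$ to this norm.

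Finally, (1) gives $\|a_u-f_u\|_1\ge\|a_u\wedge t(a_u)\|_1\ge Kt(a_u)$. By stationarity of $p$,
$$\sum_up(u)\|a_u-f_u\|_1=\sum_up(u)\big(\|a_u\|_1-\|f_u\|_1\big)=p(U_K)\le1 .$$
Thus $\sum_up(u)t(a_u)\le1/K$, which proves property 4. ∎

Apply the lemma to $G_2$ as well, and call the resulting objects $\theta'(v)$, $g_v$ and $b_v$. Let $A_u$ and $B_v$ be the supports of $a_u$ and $b_v$. Each has at most $1+\Delta(K-1)\le\Delta K$ elements. For $z=(u,v)$, call $A_u\times B_v$ the *rectangle of $z$*, and set $\Theta(z)=\theta(u)+\theta'(v)$.

For a coupling $r$ of $P(\cdot\mid u)$ and $Q(\cdot\mid v)$, and a pair $\omega=(x,y)\in U_K\times V_K$, define
$$d_{z,r}(\omega)=\Big[\mathbb I(\omega=z)+\sum_{i,j}r(i,j)\big(f_i(x)\wedge g_j(y)\big)-\big(f_u(x)\wedge g_v(y)\big)\Big]_+ .$$
By the marginal conditions on $r$, the first two terms in the bracket sum to at most $a_u(x)\wedge b_v(y)$. Consequently
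$$d_{z,r}(\omega)\le a_u(x)\wedge b_v(y),\qquad d_{z,r}(\omega)\le(a_u-f_u)(x)+(b_v-g_v)(y)\le\Theta(z).\tag{2}$$
In particular, $d_{z,r}$ vanishes outside the rectangle of $z$. Define the *load* of a set $S\subseteq U\times V$ at $z$ by
$$\Lambda_z(S)=\frac1{\Theta(z)}\max_r\sum_{\omega\in S\cap(A_u\times B_v)}d_{z,r}(\omega).$$
The load is monotone in $S$, and by (2) it is at most $|S\cap(A_u\times B_v)|$.

**Proof of Proposition 6.** Let $S\subseteq U_K\times V_K$, and let $\pi$ be a vertex alignment with kernel $R$. Put
$$h(u,v)=\sum_{(x,y)\in S}f_u(x)\wedge g_v(y).$$
Since $\pi R=\pi$,
$$\pi(S)=\sum_z\pi(z)\big[\mathbb I(z\in S)+Rh(z)-h(z)\big]\le\sum_z\pi(z)\Theta(z)\Lambda_z(S).$$
The marginals of $\pi$ are $p$ and $q$, so $\sum_z\pi(z)\Theta(z)\le4/K$ by Lemma 9. Hence
$$M(S)\le\frac4K\max_z\Lambda_z(S),\tag{3}$$
which implies the proposition. ∎

The remaining pairs are easy to handle. Fewer than $K$ vertices lie outside each of $U_K$ and $V_K$, and every alignment satisfies $\pi(x,y)\le p(x)\wedge q(y)$. Thus, if a random set $S$ contains each pair with probability at most $\varepsilon$, then
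$$\mathbb E\,M(S)\le2\varepsilon K+\frac4K\,\mathbb E\max_z\Lambda_z(S).\tag{4}$$
No independence is needed for (4).

### 7.2 Upper Bounds

We use the following inequality for self-bounding functions (Boucheron et al., 2013, Theorem 6.12). Let $Z\ge0$ be a function of finitely many independent variables, and let $Z_i$ be a function of all but the $i$th. If $0\le Z-Z_i\le1$ for all $i$ and $\sum_i(Z-Z_i)\le Z$, then $\mathbb Ee^Z\le\exp\{(e-1)\mathbb EZ\}$.

**Lemma 10.** *Let $S$ be as in part 1 of Theorem 2, and put $\mu=4\varepsilon K^2+\Delta$. For every $z$ and every $t\ge0$,*
$$\mathbb P\big(\Lambda_z(S)>2\mu+t\big)\le e^{-t}.$$

*Proof.* Fix $z=(u,v)$ and write $\Theta=\Theta(z)$. We first show that $\mathbb E\Lambda_z(S)\le\mu$. To do so, we bound three contributions to $\sum_{\omega\in S}d_{z,r}(\omega)$ by quantities that do not depend on $r$.

*The pair $\omega=z$.* It contributes at most $\Theta\,\mathbb I(z\in S)$, which has mean at most $\varepsilon\Theta$.

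*Pairs with $f_u(x)>0$ or $g_v(y)>0$.* For these,
$$d_{z,r}(x,y)\le(a_u-f_u)(x)\,\mathbb I(g_v(y)>0)+(b_v-g_v)(y)\,\mathbb I(f_u(x)>0).$$
This follows from the second bound in (2) when both coordinates are positive, and from the first when only one is. By properties 2 and 3 of Lemma 9, the right side sums to at most $K^2\Theta$ over all pairs. Its sum over $S$ therefore has mean at most $\varepsilon K^2\Theta$.

*The remaining pairs.* Let $i$ and $j$ range over the out-neighbors of $u$ and $v$. In the following sums, restrict $x$ and $y$ to the coordinates where $f_u(x)=0$ and $g_v(y)=0$. Put
$$m_i=\sum_xf_i(x),\qquad m'_j=\sum_yg_j(y),\qquad Z_{ij}=\sum_{(x,y)\in S}f_i(x)\wedge g_j(y).$$
The remaining pairs contribute at most $\sum_{i,j}r(i,j)Z_{ij}$. Property 3 of Lemma 9 gives
$$\sum_iP(i\mid u)m_i\le K\theta(u),\qquad\sum_jQ(j\mid v)m'_j\le K\theta'(v).\tag{5}$$
Since $g_j$ has fewer than $K$ nonzero coordinates, $\mathbb EZ_{ij}\le\varepsilon Km_i$. Independence and the inequality $(a\wedge b)^2\le ab$ give $\operatorname{Var}Z_{ij}\le\varepsilon m_im'_j$.

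Let $\zeta_{ij}=|Z_{ij}-\mathbb EZ_{ij}|/\sqrt{m_im'_j}$, with $\zeta_{ij}=0$ if the denominator vanishes. Then $\mathbb E\zeta_{ij}^2\le\varepsilon$, so the maximum of any row or column of $\zeta$ has mean at most $\sqrt{\varepsilon\Delta}$. Using $\sqrt{m_im'_j}\le(m_i+m'_j)/2$, we obtain
$$\sum_{i,j}r(i,j)Z_{ij}\le\sum_iP(i\mid u)m_i\Big(\varepsilon K+\tfrac12\max_j\zeta_{ij}\Big)+\tfrac12\sum_jQ(j\mid v)m'_j\max_i\zeta_{ij}.$$
By (5), the right side has mean at most $(\varepsilon K^2+\frac12K\sqrt{\varepsilon\Delta})\Theta$.

Adding the three contributions gives
$$\mathbb E\Lambda_z(S)\le3\varepsilon K^2+\tfrac12K\sqrt{\varepsilon\Delta}\le\mu .$$

Now let $r$ attain the maximum that defines $\Lambda_z(S)$. For each $\omega$ in the rectangle of $z$,
$$0\le\Lambda_z(S)-\Lambda_z(S\setminus\{\omega\})\le\mathbb I(\omega\in S)\,d_{z,r}(\omega)/\Theta\le1,$$
and these differences sum to at most $\Lambda_z(S)$. The self-bounding inequality gives $\mathbb Ee^{\Lambda_z(S)}\le e^{2\mu}$. Markov's inequality completes the proof. ∎

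Lemma 10, (4) and a union bound over $z$ already give $\mathbb EM(S)\le C\sqrt{\varepsilon(\Delta+\log n)}$ for networks with at most $n$ vertices. To remove the dependence on $n$, we pass the points in unusually full rectangles to a larger value of $K$.

**Proof of Theorem 2, part 1.** Put
$$H=\Delta+\log(\kappa/\varepsilon),\qquad K_0=\big\lceil\sqrt{H/\varepsilon}\,\big\rceil,\qquad N=2\lceil\kappa\rceil\Delta K_0 .$$
Then $H\ge1$, $K_0\le2\sqrt{H/\varepsilon}$ and $\log N\le4H$. Let $N_j=N^{44^j}$ for $j\ge0$, and let $K_j=N_j$ for $j\ge1$. *Scale $j$* refers to the construction of Section 7.1 with $K=K_j$. A rectangle of scale $j$ has at most $(\Delta K_j)^2\le N_j^4$ points.

*Step 1: removing popular vertices.* Call $x\in U$ popular at scale $j$ if $x\in A_u$ for more than $N_j^3$ vertices $u$. There are at most $|U|\Delta K_j/N_j^3$ such vertices. Their total stationary mass is therefore at most $\kappa\Delta K_j/N_j^3\le1/N_j$. Define popular vertices of $V$ in the same way.

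Let $\Omega$ be the deterministic set of pairs in which neither coordinate is popular at any scale. Then
$$M(\Omega^c)\le2\sum_{j\ge0}N_j^{-1}\le4/N .$$
Each point of $\Omega$ lies in the scale-$j$ rectangle of at most $N_j^6$ pairs $z$.

*Step 2: defining the layers.* Put $S_0=S\cap\Omega$ and $\mu=4\varepsilon K_0^2+\Delta$. Call $z$ overloaded at scale $0$ if
$$\Lambda_z(S_0)>2\mu+226\log N .$$
For $j\ge1$, call $z$ overloaded at scale $j$ if its scale-$j$ rectangle contains more than $226N_j^{1/2}$ points of $S_j$. For every $j\ge0$, let $S_{j+1}$ consist of the points of $S_j$ that lie in the scale-$j$ rectangle of a pair overloaded at scale $j$.

For large $j$ the set $U_{K_j}$ is empty, and hence so is $S_{j+1}$. Thus $S_0$ is the union of the layers $T_j=S_j\setminus S_{j+1}$. The layer $T_j$ misses the rectangle of every pair overloaded at scale $j$. All its scale-$j$ loads are therefore at most the threshold used at that scale.

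*Step 3: bounding the dependence.* Say that two points of $\Omega$ are $j$-adjacent if they are equal or share a rectangle of scale $j$. This relation is symmetric, and each point is $j$-adjacent to at most $N_j^{10}$ points. Let $D_0(\omega)=\{\omega\}$, and let $D_{j+1}(\omega)$ be the union of the sets $D_j(\omega')$ over the points $\omega'$ that are $j$-adjacent to $\omega$.

By induction, the event $\{\omega\in S_j\}$ is determined by $S\cap D_j(\omega)$. Also,
$$|D_j(\omega)|\le\prod_{i<j}N_i^{10}\le N_j^{10/43}\le N_j^{1/4}.$$
Reversing the chains of adjacencies shows that each point belongs to $D_j(\omega)$ for at most $N_j^{1/4}$ choices of $\omega$. Hence $D_j(\omega)$ meets $D_j(\omega')$ for at most $N_j^{1/2}$ choices of $\omega'$, counting $\omega$ itself.

*Step 4: the later layers are sparse.* We claim that
$$\mathbb P(\omega\in S_j)\le N_j^{-5}\qquad\text{for all }\omega\in\Omega\text{ and }j\ge1.\tag{6}$$
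Suppose that each $z$ is overloaded at scale $j$ with probability at most $N_j^{-226}$. This is true for $j=0$ by Lemma 10. By Step 1,
$$\mathbb P(\omega\in S_{j+1})\le N_j^{6-226}=N_{j+1}^{-5}.$$
If $z$ is overloaded at scale $j+1$, then by Step 3 we can greedily choose $226$ points of $S_{j+1}$ in its rectangle whose sets $D_{j+1}$ are pairwise disjoint. For any fixed points with disjoint dependence sets, the events of membership in $S_{j+1}$ are independent. A union bound shows that $z$ is overloaded at scale $j+1$ with probability at most
$$\big(N_{j+1}^4N_{j+1}^{-5}\big)^{226}=N_{j+1}^{-226}.$$
This completes the induction and proves (6).

*Step 5: summing the layers.* Apply (4) to $T_j$ with $K=K_j$, using (6) when $j\ge1$. By subadditivity,
$$\mathbb EM(S)\le\frac4N+2\varepsilon K_0+\frac{4(2\mu+226\log N)}{K_0}+\sum_{j\ge1}\big(2N_j^{-4}+904N_j^{-1/2}\big).$$
The last sum is at most $C/N\le C/K_0$. Hence
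$$\mathbb EM(S)\le C\big(\varepsilon K_0+H/K_0\big)\le C\sqrt{\varepsilon H}.\qquad∎$$

**Proof of the upper bound in Theorem 3.** Let $S$ contain each pair of $[n]^2$ independently with probability $1/n$. Let $S'$ consist of the points of $S$ that are alone in both their row and their column. Then
$$\mathbb E|S'|=n(1-1/n)^{2n-2}\ge e^{-2}n .$$
Given $|S'|=m$, symmetry shows that $S'$ is a uniformly random partial matching of size $m$. It thus has the law of a uniformly random $m$-subset of $S_\tau$.

For fixed $\tau$, an alignment attaining $M(S_\tau)$ gives such a subset expected mass $(m/n)M(S_\tau)$. Therefore
$$\mathbb EM(S)\ge\mathbb EM(S')\ge e^{-2}\,\mathbb EM(S_\tau).$$
Now apply part 1 of Theorem 2 with $\varepsilon=1/n$ and $\kappa\le n$. ∎

**Proof of the upper bounds in Theorem 4.** Put $L=\Delta+\log\kappa\ge1$ and $t_*=\sqrt{2\log L}$. For $s\ge0$, part 1 of Theorem 2 with $\varepsilon=e^{-s^2/2}$ gives
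$$\mathbb EM(\{\xi>s\})\le C(\sqrt L+s)e^{-s^2/4}.$$
For $s\ge t_*$ we have $\sqrt L\,e^{-s^2/4}\le e^{-(s-t_*)^2/4}$. Thus, for $t\ge0$,
$$\mathbb E\max_{\pi\in\mathcal A}\big\langle\pi,(\xi-t_*-t)_+\big\rangle\le\int_{t_*+t}^\infty\mathbb EM(\{\xi>s\})\,ds\le Ce^{-t^2/4}.\tag{7}$$
Taking $t=0$ gives $W\le t_*+C$. The bound over $\mathcal G(n,\Delta)$ follows from $\kappa\le n$. ∎

**Proof of Corollary 5.** By enlarging $C$, we may assume that $t=s/3$ is at least one. Let $e_*=\hat\pi\{v\ne\varphi(u)\}$ and $\nu(u)=p(u)-\hat\pi(u,\varphi(u))$. Then $0\le\nu\le p$ and $\sum_u\nu(u)=e_*$.

The condition on $c$ gives $\langle\hat\pi-\pi_\varphi,c\rangle\ge\gamma e_*$. Since $\hat\pi$ is optimal and $\pi_\varphi\in\mathcal A$,
$$\begin{aligned}\frac\gamma\sigma e_*&\le\sum_u\nu(u)\xi(u,\varphi(u))-\sum_{(u,v):\,v\ne\varphi(u)}\hat\pi(u,v)\xi(u,v)\\&\le(t_*+2t)e_*+\sum_up(u)\big(\xi(u,\varphi(u))-t\big)_++\max_{\pi\in\mathcal A}\big\langle\pi,(-\xi-t_*-t)_+\big\rangle .\end{aligned}$$
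As $\gamma/\sigma-t_*-2t\ge1$, the error $e_*$ is at most the sum of the last two terms. The first of these has mean at most $e^{-t^2/2}$. The second has mean at most $Ce^{-t^2/4}$, by (7) applied to $-\xi$. ∎

### 7.3 Results Concerning Selectors

**Proof of Proposition 8.** We use induction on $j$. For $k=2$, take the star. For the inductive step write $k=2h-1$, where $h=2^{j-1}+1$.

*An auxiliary chain.* Consider the following chain on the $h$-subsets of $[k]$. From $A$, draw $a$ uniformly from $A$ and move to $A^c\cup\{a\}$. This kernel is symmetric, so the uniform distribution is stationary.

We couple two copies as one usually couples Bernoulli–Laplace urns. For each pair $A,B$, fix a bijection $\psi_{A,B}:A\to B$ that is the identity on $A\cap B$. When the first copy draws $a$, the second draws $b=\psi_{A,B}(a)$. The new set difference is
$$(A^c\cup\{a\})\setminus(B^c\cup\{b\})=(B\setminus A)\setminus\{b\}.$$
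Thus $|A\setminus B|$ is unchanged when $a\in B$, and it decreases by one otherwise. The copies therefore coalesce almost surely.

It follows that the chain converges to the uniform distribution from every initial set. It also follows that the law of the pair $(a,b)$ drawn in round $t$ converges to the law of $(I,I)$ as $t\to\infty$.

Stop the coupled chain after each round independently with probability $\delta$. There are finitely many initial pairs, so we can fix $\delta\in(0,1)$ such that, from each of them, the last pair drawn has law within $\eta/2$ of that of $(I,I)$.

*The selector.* By induction, take an $(\eta\delta/2)$-flexible $h$-selector with out-degree at most two and at most $4^h$ vertices. For each $h$-subset $A$, make a copy $\Sigma_A$ with its exits relabelled by the elements of $A$. Add $k$ new vertices, which will be the exits of the new selector. From the exit $a$ of $\Sigma_A$, move

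- to the new exit $a$, with probability $\delta$;
- to the entrance of $\Sigma_{A^c\cup\{a\}}$, with probability $1-\delta$.

The entrance of the new selector is that of one fixed copy. Every copy can be reached, because the auxiliary chain is irreducible. The out-degree is at most two. The number of vertices is at most
$$\binom kh4^h+k\le\Big(\binom kh+1\Big)4^h\le2^{k-1}4^h=4^k .$$

*Flexibility.* Fix a permutation $\tau$. While the first walk is in $\Sigma_A$ and the second is in $\Sigma_{\tau(B)}$, use the coupling of the smaller selector for the bijection $\tau\circ\psi_{A,B}$ between their exits. When they reach these exits, use one coin to decide whether both stop. At all other pairs of vertices use the independent coupling. This rule depends only on the current pair of vertices, and the walks exit simultaneously.

After applying $\tau^{-1}$ to the labels of the second walk, each round has conditional law within $\eta\delta/2$ of a round of the auxiliary coupling. The expected number of rounds is $1/\delta$. The two processes can therefore be coupled to agree in every round with probability at least $1-\eta/2$. Hence the final pair of exits has law within $\eta$ of that of $(I,\tau(I))$. ∎

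### 7.4 Lower Bounds

Given a $k$-selector, an integer $\ell\ge0$ and a number $\lambda\in(0,1)$, build a network $G$ as follows.

1. Attach a directed path of one or more new vertices leading to the entrance. Call its first vertex $o$.
2. Make each exit the root of a complete binary tree of depth $\ell$, with edges directed away from the root and having probability $1/2$.
3. Give each leaf a loop of probability $1-\lambda$ and an edge to $o$ of probability $\lambda$.

This network is strongly connected. Label its $m=k2^\ell$ leaves by pairs $(i,s)$ with $i\in[k]$ and $s\in\{0,1\}^\ell$. A *block permutation* of the leaves is a map
$$(i,s)\mapsto(\tau(i),s\oplus s_i),$$
where $\tau$ permutes $[k]$, the strings $s_1,\dots,s_k$ are arbitrary, and $\oplus$ is addition modulo two.

**Lemma 11.** *Suppose that the selector is $\eta$-flexible, with $\eta>0$, and that $\lambda$ is small enough. Then for every block permutation there is a vertex alignment of $G$ with itself that is within total variation distance $2\eta$ of the uniform distribution on the graph of that permutation.*

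*Proof.* Start both walks at $o$. In the selector, use the coupling for $\tau$. When the walks are at depth $t<\ell$ and the first is in tree $i$, let their next bits differ by coordinate $t+1$ of $s_i$. At a pair of leaves, return both walks to $o$ simultaneously. At all other pairs use the independent coupling.

The pair of leaves reached has law within $\eta$ of the required distribution. The coupled chain regenerates at $(o,o)$, so its normalized expected occupation measure over one cycle is a vertex alignment. The mean time at the leaves is $1/\lambda$, whichever pair is reached. The mean time elsewhere is finite and depends neither on $\lambda$ nor on the block permutation. For small $\lambda$, it is at most a fraction $\eta$ of the mean cycle length. ∎

In the remaining proofs we may assume that $\log n\ge16$. For smaller $n$, the product alignment gives $\mathbb EM(S)\ge1/n$ and $W\ge0$, which suffice after adjusting $C$.

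Let $k'$ be the largest number of the form $2^j+1$ not exceeding $(\log n)/8$, and put $k=\max\{k',\lfloor\Delta/8\rfloor\}$. Then
$$\frac{\Delta+\log n}{32}\le k\le\frac{\min\{n,\ \Delta+\log n\}}8 .$$
For every $\eta>0$, either Proposition 8 or the star provides an $\eta$-flexible $k$-selector with out-degree at most $\Delta$ and at most $n/2$ vertices. If $m\le n/8$, the trees add at most $n/4$ vertices. We can then choose the length of the path so that $G\in\mathcal G(n,\Delta)$.

**Proof of Theorem 2, part 2, and of the lower bound in Theorem 3.** For Theorem 3 take $S=S_\tau$ and $\varepsilon=1/n$. In both settings $\varepsilon k\le1/8$, and distinct pairs $\omega,\omega'$ satisfy
$$\mathbb P(\omega\in S)=\varepsilon,\qquad\mathbb P(\omega,\omega'\in S)\le2\varepsilon^2 .$$
Choose the largest $\ell\ge0$ for which $m=k2^\ell$ satisfies $\varepsilon m^2\le k/8$. Then
$$\sqrt{k/(32\varepsilon)}\le m\le\sqrt{k/(8\varepsilon)}\le n/8 .$$
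Build $G$ with $\eta=1/(4m)$, and take $G_1=G_2=G$.

Call a pair of leaves $(x,y)\in S$ *isolated* if there is no other pair of leaves $(x',y')\in S$ with $x'$ in the tree of $x$ or $y'$ in the tree of $y$. There are at most $2m^2/k$ candidates for $(x',y')$. The expected number of isolated pairs is therefore at least
$$m^2\Big(\varepsilon-\frac{4\varepsilon^2m^2}k\Big)\ge\frac{\varepsilon m^2}2 .$$

The isolated pairs use distinct trees in each coordinate, so they all lie on the graph of a single block permutation. By Lemma 11, some vertex alignment gives each of them mass at least $1/m-2\eta=1/(2m)$. Hence
$$\mathbb EM(S)\ge\frac{\varepsilon m}4\ge C^{-1}\sqrt{\varepsilon k}\ge C^{-1}\sqrt{\varepsilon(\Delta+\log n)} .\qquad∎$$

**Proof of the lower bound in Theorem 4.** In a $k\times k$ array of independent standard normals, let each row in turn take its largest entry among the unused columns. The maximum of $i$ standard normals has mean at least $\sqrt{2\log i}-C$. Thus
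$$\mathbb E\max_\tau\frac1k\sum_{i=1}^k\xi(i,\tau(i))\ge\frac1k\sum_{i=1}^k\sqrt{2\log i}-C\ge\sqrt{2\log k}-C.\tag{8}$$
The last step uses $\sqrt{\log k}\le\sqrt{\log i}+\sqrt{\log(k/i)}$, Jensen's inequality, and $k^{-1}\sum_i\log(k/i)\le1$.

Build $G$ with $\ell=0$, so that every permutation of the $k$ leaves is a block permutation. By Lemma 11 and (8),
$$W(G,G)\ge\sqrt{2\log k}-C-4\eta\,\mathbb E\max_{u,v\in[n]}|\xi(u,v)| .$$
Let $\eta\to0$ with $n$ fixed, and use $k\ge(\Delta+\log n)/32$. ∎
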